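\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rl}{R_{\mathrm{lazy}}}
\newcommand{\lmin}{\lambda_{\min}}

\title{Exactly optimal exploration for finite horizon regret minimization in multivariable adaptive minimum variance control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite horizon regret minimization for the minimum variance control of a first order system with $n$ outputs, a known right-invertible input matrix and an unknown state matrix with a conjugate Gaussian prior. An approximate regret model in the literature predicts that one should either not explore at all (lazy exploration) or explore at the very start (immediate exploration). We examine this prediction for the true dual control problem, over all causal policies. With identity noise covariance and cost weight, we prove that the least-squares self-tuning regulator without excitation is exactly Bayes optimal and exactly minimax, for every horizon, once the smallest eigenvalue of the information matrix exceeds $3n+2$. For large $n$ this threshold cannot be lowered to $n/3$, where a single initial pulse can do strictly better. With less information, $O(\log n)$ initial pulses can divide the regret by a factor of order $\sqrt n/\log n$, and no policy ever gains more than a factor $50\sqrt n$.
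\end{abstract}

\section{Introduction}

A minimum variance (MV) controller cancels the predictable part of the output~\cite{Astrom70}, and so it needs a model. When the model is uncertain, the classical choice is the self-tuning regulator~\cite{AW73}, which uses the current least-squares estimate as if it were exact.

This regulator ignores the influence of the input on future estimates. Taking that influence into account optimally is the dual control problem~\cite{Feldbaum,AW71}. Its Bellman equation is rarely solvable, and even a scalar integrator with unknown gain has been treated numerically~\cite{AH86}. Analytical solutions exist for special problems, such as a small Markov chain~\cite{Sternby} or a worst-case $\ell_2$-gain criterion~\cite{Rantzer26}. Recent studies of linear-Gaussian dual control problems are~\cite{WJH26,WLH26}.

Most of the literature studies instead how fast the regret grows with the horizon $T$. For MV control the optimal growth is logarithmic~\cite{Lai86,LaiWei87}, and the self-tuning regulator attains it almost surely without excitation~\cite{Guo95,Liu26}. Finite-time bounds are available for a scalar system~\cite{Rantzer18}, for a known input matrix~\cite{Cassel20,Jedra22} and for state-space MV control~\cite{Vignola26}. Results of this kind do not identify the best policy for a given horizon.

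That question was taken up by Colin, Hjalmarsson and Bombois~\cite{CHB22}. They replaced the regret by an approximate model based on the Fisher information and showed that the model is minimized by lazy or by immediate exploration, according to a threshold condition. The same dichotomy holds in a model for static nonlinear optimization~\cite{WPCH24}. Exact finite horizon counterparts were obtained in~\cite{Gradina26} for a scalar problem without dynamics, in which only the injected probes carry information.

In this paper we treat a dynamical MV problem of arbitrary dimension $n$ without approximation. We first derive an exact formula for the regret of any policy. We then solve the dual control problem, for all horizons at once, on the region where the information exceeds a threshold of order $n$. The solution is lazy exploration. We show that the order of the threshold is sharp, and that below it immediate exploration can win by a large factor. The largest possible factor is $\sqrt n$, up to one logarithm. The main new tool is a convexity property of the cost-to-go with respect to the matrix geometric mean.

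\textbf{Notation.} We write $X\succ0$ (resp.\ $X\succeq0$) for a positive definite (resp.\ semi-definite) matrix, $\lmin(X)$ for the smallest eigenvalue, $I$ for the identity and $|\cdot|$ for the Euclidean norm. If $P\succ0$ has eigenvalues $p_1,\dots,p_n$, we set
\[
a_j(P)=j!\sum_{S\subset\{1,\dots,n\},\,|S|=j}\ \prod_{i\in S}p_i ,
\]
so that $a_0=1$, $a_1=\tr P$ and $a_j=0$ for $j>n$. The same expression with $p_i$ left out is denoted by $a_j(P_{-i})$.

\section{System and control objective}

\subsection{Considered system}

The system is
\begin{equation}\label{eq:sys}
y_{t+1}=Ay_t+Bu_t+e_{t+1},\qquad t=0,1,\dots
\end{equation}
The output $y_t\in\mathbb R^n$ is measured and $y_0$ is given. The matrix $A$ is unknown and may be unstable. The matrix $B$ is known and has full row rank. The vectors $e_t$ are independent and $N(0,I)$.

\subsection{Minimum variance control}

The objective is to minimize $\sum_{t=1}^T\E[y_t^\top Qy_t]$ for a given $Q\succ0$. If $A$ were known, the choice $Bu_t=-Ay_t$ would be optimal and would give $y_t=e_t$. We put
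\[
q=\tr Q,\qquad \chi=\frac{\tr Q}{n\lmin(Q)}\ge1 .
\]

\begin{remark}
A known noise covariance $\Sigma\succ0$ is reduced to $I$ by the change of variable $y\mapsto\Sigma^{-1/2}y$. Any known function of past inputs and outputs may be added to~\eqref{eq:sys}, since the input can cancel it.
\end{remark}

\section{Adaptive control}

\subsection{Prior and least-squares identification}

The initial knowledge consists of an estimate $\hat A_0$ and an information matrix $V_0\succ0$. The rows of $A-\hat A_0$ are independent, $N(0,V_0^{-1})$, and independent of the noise. This is the error distribution left by an earlier least-squares experiment with fixed regressors. With $P_t=V_t^{-1}$, recursive least squares reads
\[
V_{t+1}=V_t+y_ty_t^\top,\qquad
\hat A_{t+1}=\hat A_t+(y_{t+1}-\hat A_ty_t-Bu_t)\,y_t^\top P_{t+1}.
\]

\subsection{Minimum variance adaptive controllers}

Let $\F_t$ be generated by $y_0,\dots,y_t$ and an independent random seed. A policy is any choice of $\F_t$-measurable inputs $u_t$. Every policy can be written as
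\[
Bu_t=-\hat A_ty_t+w_t ,
\]
where the excitation $w_t$ may depend on the data and on $T$ in any way. Following~\cite{CHB22}, we call $w\equiv0$ \emph{lazy} exploration. It is the self-tuning regulator.

By Gaussian conjugacy, the rows of $A-\hat A_t$ are independent and $N(0,P_t)$ given $\F_t$, under every policy. Hence
\begin{equation}\label{eq:innov}
y_{t+1}=w_t+\sqrt{r_t}\,\xi_{t+1},\qquad
r_t=1+s_t=\frac{\det V_{t+1}}{\det V_t},\qquad s_t=y_t^\top P_ty_t,
\end{equation}
where $\xi_{t+1}\sim N(0,I)$ is independent of $\F_t$. The matrix $V_{t+1}$ is known at time $t$. The excitation $w_t$ changes $V_{t+2}$ and all later information matrices, so there is a dual effect.

\section{Regret and previous results}

\subsection{Regret minimization}

The regret of a policy, averaged over the prior and the noise, is
\begin{equation}\label{eq:regret}
R(T)=\sum_{t=1}^T\E\big[(y_t-e_t)^\top Q(y_t-e_t)\big]=\sum_{t=0}^{T-1}\E\big[w_t^\top Qw_t+q\,s_t\big].
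\end{equation}
It equals the MV cost minus $qT$. We denote the regret of lazy exploration by $\Rl(T)$. We only consider policies with $\E|w_t|^2<\infty$ for $t<T$, as all others have infinite regret. Since $P_t\preceq P_0$, these policies also have $\E|y_t|^2<\infty$.

\begin{problem}\label{prob}
Given $T$, $V_0$ and $y_0$, minimize $R(T)$ over all policies.
\end{problem}

We recall two known results for comparison. Neither is used in our proofs.

\subsection{Asymptotic regret}

\begin{theorem}[\cite{Guo95}, Theorem 5.1]
Consider a minimum-phase scalar ARX system of orders $(n_a,n_b)$, with known leading input coefficient and white Gaussian noise of variance $\sigma^2$, which satisfies the coprimeness and degree conditions of~\cite{Guo95}. Under the self-tuning regulator, $\sum_{t\le T}(y_t-e_t)^2/\log T\to(n_a+n_b-1)\sigma^2$ almost surely.
\end{theorem}

\subsection{Finite horizon regret}

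\begin{theorem}[\cite{CHB22}]\label{th:chb}
Let $W,Z\succ0$ and $L_e\succeq0$. The model
\begin{equation}\label{eq:model}
\sum_{t=1}^T\Big(\tr(W\mathcal I_t^{-1})+\tr(Z^{-1}L_{t})\Big),\qquad \mathcal I_t=tL_e+\sum_{k=1}^tL_{k},
\end{equation}
has a minimizer over $L_1,\dots,L_T\succeq0$ with $L_t=0$ for $t\ge2$. Moreover, $L_1=0$ if and only if $L_e\succ0$ and $\lambda_{\max}(ZL_e^{-1}WL_e^{-1})\sum_{t\le T}t^{-2}\le1$.
\end{theorem}

Here $L_e$ and $L_t$ stand for the information supplied by the noise and by the excitation. The model treats the information as deterministic and gives the excitation a constant price.

\section{Theoretical study}

\subsection{An exact regret formula}

Let $\varphi_k(P)=\sum_{j=1}^ka_j(P)$. Let $\Psi_k(P)$ be the matrix with the same eigenvectors as $P$ and with eigenvalues $p_i\sum_{j=0}^{k-1}a_j(P_{-i})$. In particular $\varphi_0=0$ and $\Psi_0=0$.

\begin{theorem}\label{th:formula}
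For every policy,
\begin{equation}\label{eq:formula}
R(T)=q\,y_0^\top\Psi_T(P_0)y_0+\sum_{t=0}^{T-1}\E\Big[q\,\varphi_{T-1-t}(P_t)+w_t^\top\big(Q+q\,\Psi_{T-1-t}(P_{t+1})\big)w_t\Big].
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

So the regret does split into an exploitation cost and an exploration cost. For small $P$ we have $\varphi_k(P)\approx\tr P$, as in~\eqref{eq:model}. There are two new features. The higher order terms of $\varphi_k$ describe the repeated amplification of the noise by the model error. The term $q\Psi_k\approx qP$ charges the excitation for being amplified in the same way.

\subsection{Solution for Problem 1 and interpretation}

Our main result is stated in terms of the threshold
\[
v^*=(3n+2)\sqrt\chi .
\]

\begin{theorem}\label{th:main}
Consider Problem~\ref{prob} with any $n$, $T$ and $y_0$, and recall that $V_1=V_0+y_0y_0^\top$.
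\begin{itemize}
\item Case 1: if $\lmin(V_1)>v^*$, then every policy satisfies
\begin{equation}\label{eq:gap}
R(T)\ge\Rl(T)+\sum_{t=0}^{T-1}\E\left[\left(1-\frac{(v^*)^2}{\lmin(V_{t+1})^2}\right)w_t^\top Qw_t\right].
\end{equation}
Hence a policy is optimal if and only if $w_t=0$ almost surely for all $t<T$.
\item Case 2: for arbitrary $V_0\succ0$, let $\tau$ be the first $t\ge0$ with $\lmin(V_{t+1})>v^*$. There is a constant $C$, which depends on $(n,Q,V_0,y_0)$ but not on $T$, such that the following holds.
\begin{itemize}
\item[i.] Setting $w_t=0$ for $\tau\le t<T$ strictly lowers the regret of any policy that does not already do so almost surely.
\item[ii.] Every policy with $R(T)\le\Rl(T)$ has $\E[\min(\tau,T)]\le C$.
\item[iii.] Every policy satisfies $\Rl(T)\le R(T)+C$ and
\begin{equation}\label{eq:ratio}
\Rl(T)\le50\sqrt n\;R(T).
\end{equation}
\end{itemize}
\end{itemize}
\end{theorem}
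\begin{proof}See Appendices~\ref{app:lazy} and~\ref{app:any}.\end{proof}

One sample of noise adds $I$ to the information matrix on average. For $Q=I$, Case~1 therefore says that about $3n$ samples' worth of information makes certainty equivalence the exact solution of the dual control problem, whatever the horizon and however large the current output. By~\eqref{eq:gap}, at most a fraction $(v^*/\lmin(V_{t+1}))^2$ of the cost of an excitation is ever recovered. Case~2 is a rigorous form of the alternative ``lazy or immediate''. An optimal policy can explore only during an initial phase, whose mean length stays bounded as $T$ grows.

The optimality in Case~1 does not depend on a Bayesian view of $A$.

\begin{corollary}\label{cor}
Let $A$ be deterministic, and let the controller be given an estimate $\hat A_0$ such that the rows of $\hat A_0-A$ are independent $N(0,V_0^{-1})$ vectors, independent of the noise. Write $R(T;A)$ for the expected regret. If $\lmin(V_1)>v^*$, then for every $T$
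\[
\inf_{\text{policies}}\ \sup_{A\in\mathbb R^{n\times n}}R(T;A)=\Rl(T),
\]
and the self-tuning regulator has regret $\Rl(T)$ for every $A$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:verif}.\end{proof}

\section{Examples}

We now show that immediate exploration does beat lazy exploration for suitable priors. In this section $Q=I$ and $y_0=0$, so that $v^*=3n+2$.

\subsection{One pulse: is a threshold needed?}

\begin{theorem}\label{th:one}
For every sufficiently large $n$ there are a horizon $T$, a prior with $\lmin(V_0)=n/3$ and a deterministic vector $w_0$ such that the policy which applies $w_0$, and then $w_t=0$ for $t\ge1$, has $R(T)<\Rl(T)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:one}.\end{proof}

For large $n$, the best threshold in Case~1 thus lies between $n/3$ and $3n+2$.

The mechanism is multivariable. Many slightly uncertain directions, with $\tr P_0$ just above one, make the prediction variance $r_t$ grow during a long transient. One further direction is more uncertain than the others. It is best measured at the start, while $r_t$ is still small. The pulse pays for its own amplification once, and it reduces the amplification of every later noise sample.

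\subsection{Several pulses: how much can be gained?}

\begin{theorem}\label{th:many}
Let $\ell\ge4$ be an integer and $n\ge400\,\ell^24^\ell$. There are a prior, a horizon $T$ and a policy with $w_t=0$ for $t\ge\ell$ such that
\[
\Rl(T)\ge\frac{2^\ell}{1650}\,R(T).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:many}.\end{proof}

Let $\Lambda_n$ be the supremum of $\Rl(T)/R(T)$ over all priors, horizons $T\ge2$ and policies in dimension $n$. The largest admissible $\ell$ satisfies $2^\ell\ge\sqrt n/(40\log_2n)$. Together with~\eqref{eq:ratio} and $\Lambda_n\ge1$, this gives an absolute constant $c>0$ such that
\begin{equation}\label{eq:Lambda}
c\,\frac{\sqrt n}{\log n}\le\Lambda_n\le50\sqrt n,\qquad n\ge2 .
\end{equation}

\section{Discussion and conclusions}

Both regimes predicted by the model of~\cite{CHB22} occur in a true multivariable adaptive control problem. Above an information threshold of order $n$, the self-tuning regulator is exactly optimal for every horizon. Below it, exploration is confined to an initial phase, and a few initial pulses can reduce the regret by nearly the largest possible factor $\sqrt n$. In our examples the gain comes from the higher order terms of~\eqref{eq:formula}, which are absent from~\eqref{eq:model}. It is also invisible in the asymptotic rate, since by Case~2 it stays bounded as $T\to\infty$.

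Several questions remain. We have not determined the optimal excitation below the threshold, the best constant in the threshold, or whether the logarithm in~\eqref{eq:Lambda} is needed. The constants in the examples are not optimized. They require very large $n$, and every policy has a large transient in them. Finally, the proofs use the first order structure, the known input matrix and the conjugate prior, so they do not cover the example with unknown input gain simulated in~\cite{CHB22}.

\appendix
\section*{Appendix}

\section{Preliminaries and proof of Theorem~\ref{th:formula}}\label{app:alg}

Let $P=V^{-1}\succ0$ have eigenvalues $p_i$ and trace $m$. For a vector $z$, let $z_i$ be its coordinates in an orthonormal eigenbasis of $P$, and put $s=z^\top Pz$ and $P'=(V+zz^\top)^{-1}$. The letter $\zeta$ always denotes an $N(0,I)$ vector.

\subsection{Algebraic identities}

We use the fact that a characteristic polynomial is affine under rank-one updates, as in the method of expected characteristic polynomials~\cite{MSS}. For $x\ge0$,
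\[
(1+s)\det(I+xP')=\frac{\det(V+xI+zz^\top)}{\det V}=\det(I+xP)\Big(1+\sum_i\frac{p_iz_i^2}{1+xp_i}\Big).
\]
Comparing the coefficients of $x^j$ gives
\begin{equation}\label{A1}
(1+s)\,a_j(P')=a_j(P)+\sum_ip_iz_i^2\,a_j(P_{-i}).
\end{equation}
From the definition of $a_j$,
\begin{gather}
a_{j+1}(P)=\sum_ip_i\,a_j(P_{-i})=j!\sum_{|S|=j}\Big(\prod_{i\in S}p_i\Big)\sum_{i\notin S}p_i\le m\,a_j(P),\label{A2}\\
a_j(P)=a_j(P_{-i})+jp_i\,a_{j-1}(P_{-i}).\label{A3}
\end{gather}
In particular $\tr\Psi_k(P)=\varphi_k(P)$. With $d_i=p_i(a_j(P)-a_j(P_{-i}))\ge0$, we also obtain
\begin{equation}\label{A4}
a_j(P)-a_j(P')=\sum_id_i\frac{z_i^2}{1+s},\qquad\sum_id_i=m\,a_j(P)-a_{j+1}(P).
\end{equation}
Each $a_j$ is nondecreasing for the order $\preceq$, because the ordered eigenvalues are.

\subsection{Two Gaussian inequalities}

By the Cauchy--Schwarz inequality,
\begin{equation}\label{G1}
\E\frac{\zeta_i^2}{1+\zeta^\top P\zeta}\ge\frac{(\E\zeta_i^2)^2}{\E[\zeta_i^2(1+\zeta^\top P\zeta)]}=\frac1{1+m+2p_i}.
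\end{equation}
Next, let $G(z)\ge0$ be nondecreasing in each $|z_i|$, in some orthonormal basis. For any vector $w$ and any $r\ge\tilde r>0$,
\begin{equation}\label{G2}
\E G(w+\sqrt r\,\zeta)\ge\E G(\sqrt{\tilde r}\,\zeta).
\end{equation}
Indeed, the coordinates are independent and $|w_i+\sqrt r\zeta_i|$ is stochastically larger than $|\sqrt{\tilde r}\zeta_i|$.

\subsection{Proof of Theorem~\ref{th:formula}}

Summing~\eqref{A1} over $j=0,\dots,k-1$ gives
\[
s+(1+s)\varphi_{k-1}(P')=\varphi_{k-1}(P)+z^\top\Psi_k(P)z .
\]
Put $Y_t=y_t^\top\Psi_{T-t}(P_t)y_t$ and $k=T-t$. By~\eqref{eq:innov},
\[
\E[Y_{t+1}\mid\F_t]=r_t\varphi_{k-1}(P_{t+1})+w_t^\top\Psi_{k-1}(P_{t+1})w_t .
\]
The two identities, with $z=y_t$ and $P=P_t$, yield
\[
s_t+\E[Y_{t+1}\mid\F_t]=Y_t+\varphi_{k-1}(P_t)+w_t^\top\Psi_{k-1}(P_{t+1})w_t .
\]
Take expectations, sum over $t=0,\dots,T-1$, use $Y_T=0$ and insert the result in~\eqref{eq:regret}. \qed

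\section{Proof of Theorem~\ref{th:main}, Cases 1 and 2.i}\label{app:lazy}

For $V\succ0$ and $r>0$, define one lazy step by
\[
z=\sqrt r\,\zeta,\qquad V'=V+zz^\top,\qquad r'=1+z^\top Pz=\det V'/\det V .
\]
Let $H_0=0$ and
\begin{equation}\label{eq:H}
H_{k+1}(V,r)=r+\E H_k(V',r').
\end{equation}
If $w=0$ from time $t$ on, then $\E[\sum_{i=t}^{T-1}r_i\mid\F_t]=H_{T-t}(V_{t+1},r_t)$. By rotational invariance of $\zeta$, the function $H_k$ depends on $V$ only through its eigenvalues.

Unrolling~\eqref{eq:H} expresses $H_k$ as the expectation of a smooth function of $(V,r)$ and of finitely many Gaussian vectors. All matrix inverses that occur are at most $V^{-1}$. So this function and its first derivatives are bounded by polynomials in the Gaussian vectors, locally uniformly in $(V,r)$. Hence $H_k$ is $C^1$ and we may differentiate under the expectation.

The plan is to show that $H_k$ plus a small multiple of $\tr V$ is monotone, deduce that it is geodesically convex, and conclude that a shift of the mean of $z$ cannot lower its expectation.

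\subsection{Constants}

Fix $v\ge3n+2$ and let $\D=\{(V,r):V\succeq vI,\ r\ge1\}$. A lazy step maps $\D$ into itself. Put
\[
p=\frac1v,\quad\mu=\frac nv,\quad\beta=\frac1{(1-\mu)^2},\quad\alpha=\beta(1+\mu+2p),
\]
\[
\varepsilon=\frac{\mu(\alpha+\beta p-1)}{1-\mu}=\frac{n\,(3(n+1)v-n^2)}{(v-n)^3},\qquad\kappa=\frac\varepsilon n .
\]
Both $\beta p=v/(v-n)^2$ and $v^2\varepsilon=n(2n+3)(1-\mu)^{-3}+n^2(1-\mu)^{-2}$ decrease with $v$. At $v=3n+2$,
\[
\varepsilon+\beta p=\frac{8n^3+21n^2+16n+4}{8(n+1)^3}<1 .
\]
Therefore, for all $v\ge3n+2$,
\begin{equation}\label{eq:const}
\varepsilon+\beta p<1,\qquad\varepsilon\le\Big(\frac{3n+2}v\Big)^2,\qquad\kappa=p(\alpha+\beta p+\varepsilon-1),
\end{equation}
where the last identity is a rearrangement of the definition of $\varepsilon$. Define
\[
F_k(V,r)=\kappa\tr V+H_k(V,r).
\]
Since $\E\tr V'=\tr V+nr$, recursion~\eqref{eq:H} becomes
\begin{equation}\label{eq:F}
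F_{k+1}(V,r)=(1-\varepsilon)r+\E F_k(V',r').
\end{equation}

\subsection{Monotonicity}

\begin{lemma}\label{lem:mono}
If $(V,r)\in\D$ and $\tilde V\succeq V$, then $F_k(V,r)\le F_k(\tilde V,\,r\det\tilde V/\det V)$.
\end{lemma}

\begin{proof}
Let $h_k=r\,\partial_rH_k$ and $M_k=-\nabla_VH_k$. We prove by induction that, on $\D$,
\begin{equation}\label{eq:ind}
0\le h_k\le\frac r{1-\mu},\qquad0\preceq M_k\preceq\alpha P+\beta rP^2,\qquad\kappa I+h_kP-M_k\succeq0 .
\end{equation}
This is clear for $k=0$. Assume it for $k$, and write $h',M'$ for $h_k,M_k$ evaluated at $(V',r')$. We have $P'=P-Pzz^\top P/r'$ and $z^\top P'z=(r'-1)/r'$. Differentiating~\eqref{eq:H} gives
\[
h_{k+1}=r+\E\big[z^\top(h'P'-M')z\big],\qquad M_{k+1}=\E\Big[M'+\frac{h'}{r'}Pzz^\top P\Big].
\]
The third inequality of~\eqref{eq:ind} gives
\begin{equation}\label{eq:hlow}
h_{k+1}\ge r-\kappa\E|z|^2=(1-\varepsilon)r .
\end{equation}
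The first two, with $\tr P\le\mu$, give $h_{k+1}\le r+\E[r'-1]/(1-\mu)\le r/(1-\mu)$ and
\begin{equation}\label{eq:Mup}
0\preceq M_{k+1}\preceq\alpha\,\E P'+\beta\,\E[r'P'^2]+\frac r{1-\mu}P^2 .
\end{equation}

We bound the two expectations. By sign symmetry, $\E[P-P']$ is diagonal in the eigenbasis of $P$, with entries $p_i^2\E[z_i^2/r']$. Since $r\ge1$, we have $z_i^2/r'\ge\zeta_i^2/(1+\zeta^\top P\zeta)$. So~\eqref{G1} gives
\[
\E P'\preceq P-\frac{P^2}{1+\mu+2p}.
\]
Next, $z^\top P^2z\le pr'$ implies
\[
r'P'^2\preceq r'P^2-P^2zz^\top P-Pzz^\top P^2+p\,Pzz^\top P .
\]
Since $\tr P+p-2p_i\le np=\mu$ for each $i$, it follows that
\[
\E[r'P'^2]\preceq P^2+r\big((\tr P+p)I-2P\big)P^2\preceq(1+r\mu)P^2 .
\]
Insert both bounds in~\eqref{eq:Mup}. As $\alpha/(1+\mu+2p)=\beta$ and $\beta\mu+1/(1-\mu)=\beta$, we obtain $M_{k+1}\preceq\alpha P+\beta rP^2$. Finally, by~\eqref{eq:hlow}, \eqref{eq:const}, $r\ge1$ and $P\preceq pI$,
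\[
\kappa I+h_{k+1}P-M_{k+1}\succeq\kappa I+\big((1-\varepsilon-\beta p)r-\alpha\big)P\succeq\kappa I-(\alpha+\beta p+\varepsilon-1)P\succeq0 .
\]
This proves~\eqref{eq:ind}.

Now move the matrix linearly from $V$ to $\tilde V$, keeping the second argument proportional to its determinant. The path stays in $\D$. The derivative of $F_k$ along it is $\tr[(\kappa I+h_kP-M_k)(\tilde V-V)]\ge0$, with $h_k$, $P$ and $M_k$ evaluated on the path.
\end{proof}

\subsection{Geodesic convexity}

The geometric mean of $U,V\succ0$ is $U\#V=U^{1/2}(U^{-1/2}VU^{-1/2})^{1/2}U^{1/2}$. We use the following standard facts, see~\cite{Ando} and~\cite[Section 4.1]{Bhatia}. The mean is monotone in $U$ and $V$, it is at most $(U+V)/2$, and its determinant is $\sqrt{\det U\det V}$. It is the largest symmetric $X$ such that $\left[\begin{smallmatrix}U&X\\X&V\end{smallmatrix}\right]\succeq0$. Convexity with respect to this mean is a familiar tool in matrix optimization~\cite{Sra}.

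\begin{lemma}\label{lem:conv}
For $(V_a,r_a),(V_b,r_b)\in\D$,
\[
F_k\big(V_a\#V_b,\sqrt{r_ar_b}\big)\le\tfrac12F_k(V_a,r_a)+\tfrac12F_k(V_b,r_b).
\]
\end{lemma}

\begin{proof}
The claim holds for $F_0=\kappa\tr V$. Assume it for $k$. Let $(V_c,r_c)=(V_a\#V_b,\sqrt{r_ar_b})$, which is in $\D$, and apply one lazy step to the three states with the same $\zeta$. Then
\[
\begin{bmatrix}V_a'&V_c'\\V_c'&V_b'\end{bmatrix}
=\begin{bmatrix}V_a&V_c\\V_c&V_b\end{bmatrix}
+\begin{bmatrix}\sqrt{r_a}\,\zeta\\\sqrt{r_b}\,\zeta\end{bmatrix}\begin{bmatrix}\sqrt{r_a}\,\zeta\\\sqrt{r_b}\,\zeta\end{bmatrix}^{\top}\succeq0,
\]
so $V_c'\preceq V_a'\#V_b'$. Because each $r'$ is a ratio of determinants,
\[
\sqrt{r_a'r_b'}=\frac{\det(V_a'\#V_b')}{\det V_c}=r_c'\,\frac{\det(V_a'\#V_b')}{\det V_c'} .
\]
Lemma~\ref{lem:mono} and the induction hypothesis now give
\[
F_k(V_c',r_c')\le F_k\big(V_a'\#V_b',\sqrt{r_a'r_b'}\big)\le\tfrac12F_k(V_a',r_a')+\tfrac12F_k(V_b',r_b').
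\]
Take expectations and use~\eqref{eq:F}, with $\varepsilon<1$ and $r_c\le(r_a+r_b)/2$.
\end{proof}

\subsection{The effect of one excitation}

\begin{lemma}\label{lem:shift}
Let $(V,r)\in\D$, $w\in\mathbb R^n$ and $z=w+\sqrt r\,\zeta$. Then
\[
r+\E H_k(V+zz^\top,1+z^\top Pz)\ge H_{k+1}(V,r)-\kappa|w|^2 .
\]
\end{lemma}

\begin{proof}
We may take $V$ diagonal. On the convex set of $x\in\mathbb R^n$ with $x_i\ge\log v$ and $\sum_ix_i\ge\log\det V$, define
\[
g(x)=F_k\big(\diag(e^{x_1},\dots,e^{x_n}),\ e^{x_1+\dots+x_n}/\det V\big).
\]
This continuous function is invariant under permutations. It is nondecreasing in each variable by Lemma~\ref{lem:mono}, and convex by Lemma~\ref{lem:conv}. If $x(z)$ lists the logarithms of the eigenvalues of $V+zz^\top$, then
\[
G(z):=F_k(V+zz^\top,1+z^\top Pz)=g(x(z)).
\]

We claim that $G$ is nondecreasing in each $|z_i|$. The product of the $j$ largest eigenvalues of $V+zz^\top$ is the squared operator norm of the matrix of $j\times j$ minors of $[V^{1/2}\ \ z]$. These minors are affine in $z$, so the product is convex in $z$. It is also even in each $z_i$, because $V$ is diagonal. It is therefore nondecreasing in each $|z_i|$.

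Hence, if $|z_i|\le|\tilde z_i|$ for all $i$, the vector $x(z)$ is weakly submajorized by $x(\tilde z)$. Equivalently, $x(z)$ is bounded coordinatewise by a convex combination of permutations of $x(\tilde z)$~\cite[Chapters 2 and 5]{MOA}. The three properties of $g$ give $G(z)\le G(\tilde z)$, which proves the claim.

By~\eqref{G2}, $\E G(w+\sqrt r\zeta)\ge\E G(\sqrt r\zeta)$. The trace terms on the two sides differ by $\kappa|w|^2$, and the lemma follows.
\end{proof}

\subsection{Verification and proof of Corollary~\ref{cor}}\label{app:verif}

Take any policy and put $X_t=H_{T-t}(V_{t+1},r_t)$, so that $X_T=0$. By~\eqref{eq:H}, $X_t$ is at most a deterministic multiple of $r_t$, and so it is integrable. On $\{\tau\le t<T\}$, apply Lemma~\ref{lem:shift} with $v=\lmin(V_{t+1})$. By~\eqref{eq:const},
\[
q\kappa|w_t|^2\le\chi\varepsilon\,w_t^\top Qw_t\le(v^*/v)^2\,w_t^\top Qw_t .
\]
On this event we therefore have
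\[
w_t^\top Qw_t+q\big(r_t+\E[X_{t+1}\mid\F_t]-X_t\big)\ge\left(1-\frac{(v^*)^2}{\lmin(V_{t+1})^2}\right)w_t^\top Qw_t .
\]
Multiply by the indicator of $\{\tau\le t\}\in\F_t$, take expectations and sum over $t<T$. The left side telescopes to the regret of the policy minus the regret of the same policy with $w$ switched off from time $\tau$ on. The factor in parentheses on the right is positive, which proves Case~2.i. If $\lmin(V_1)>v^*$, then $\tau=0$ and we obtain~\eqref{eq:gap}. \qed

\medskip
For the corollary, put $\tilde A_t=A-\hat A_t$. Under lazy exploration,
\[
y_{t+1}=\tilde A_ty_t+e_{t+1},\qquad\tilde A_{t+1}=\tilde A_t-y_{t+1}y_t^\top P_{t+1}.
\]
The matrix $\tilde A_0$ has the same law as in Problem~\ref{prob}, so the regret is $\Rl(T)$ for every $A$.

Conversely, give $A$ independent $N(0,1/\delta)$ entries. Conditionally on $\hat A_0$, this is Problem~\ref{prob} with information matrix $V_0+\delta I$. By Case~1, every policy has average regret at least
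\[
qH_T\big(V_1+\delta I,\,1+y_0^\top(V_0+\delta I)^{-1}y_0\big)-qT .
\]
This is a lower bound on $\sup_AR(T;A)$, and it tends to $\Rl(T)$ as $\delta\to0$. \qed

\section{Proof of Theorem~\ref{th:main}, Cases 2.ii and 2.iii}\label{app:any}

For $t\ge1$ let $\bar V_t=V_1+\sum_{i=1}^{t-1}\xi_i\xi_i^\top$ and $\bar P_t=\bar V_t^{-1}$. Their law does not depend on the policy. Put
\[
J=y_0^\top\Psi_T(P_0)y_0+\varphi_{T-1}(P_0),\qquad
L=\E\log\frac{\det\bar V_T}{\det V_1}=\sum_{t=1}^{T-1}\E\log(1+\xi_t^\top\bar P_t\xi_t).
\]
Under lazy exploration $V_t\succeq\bar V_t$, because $r_t\ge1$. By Theorem~\ref{th:formula},
\begin{equation}\label{eq:lazyup}
\Rl(T)/q\le J+\sum_{t=1}^{T-1}\E\varphi_{T-1-t}(\bar P_t).
\end{equation}

\subsection{Lower bounds for every policy}

Let $f(s)=s-\log(1+s)$, which is nonnegative, convex and increasing for $s\ge0$. We claim that
\begin{equation}\label{eq:low}
R(T)/q\ge J,\qquad R(T)/q\ge L+\sum_{t=1}^{T-1}\E f(s_t).
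\end{equation}
The first bound follows from Theorem~\ref{th:formula}. For the second, \eqref{eq:innov} and~\eqref{eq:regret} show that it suffices to prove $\E\log\det V_T\ge\E\log\det\bar V_T$.

For $1\le t<T$, condition on $\F_{t-1}$ and on $\xi_{t+1},\dots,\xi_{T-1}$. This fixes $U=V_t+\sum_{i=t+1}^{T-1}\xi_i\xi_i^\top$ and leaves $\xi_t$ standard Gaussian. Applying~\eqref{G2} to $\log(1+z^\top U^{-1}z)$, in an eigenbasis of $U$, gives
\[
\E\log\det(U+y_ty_t^\top)\ge\E\log\det(U+\xi_t\xi_t^\top).
\]
Thus $\E\log\det(V_t+\sum_{i=t}^{T-1}\xi_i\xi_i^\top)$ is nondecreasing in $t$. Comparing $t=1$ with $t=T$ proves the claim.

\subsection{The factor $50\sqrt n$}

Let $k\ge1$, $P\succ0$, $m=\tr P$ and $P'=(P^{-1}+\zeta\zeta^\top)^{-1}$. Put $\Delta=\varphi_k(P)-\E\varphi_{k-1}(P')\ge0$. We show that
\begin{equation}\label{eq:drift}
\varphi_k(P)\le7\sqrt n\,\Delta+42\sqrt n\;\E\log(1+\zeta^\top P\zeta).
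\end{equation}
By~\eqref{A4} and~\eqref{G1},
\[
\Delta\ge a_k(P)+\sum_{j=1}^{k-1}\frac{m\,a_j(P)-a_{j+1}(P)}{1+3m}\ge\frac{m-1}{1+3m}\,\varphi_k(P).
\]
If $m\ge1+n^{-1/2}$, then $(1+3m)/(m-1)\le3+4\sqrt n\le7\sqrt n$, and~\eqref{eq:drift} follows.

If $m<1+n^{-1/2}$, Maclaurin's inequality gives, with $u=(j-1)/\sqrt n$ and $1\le j\le n$,
\[
a_j(P)\le m^j\prod_{i=0}^{j-1}\Big(1-\frac in\Big)\le m\,e^{u-u^2/2}.
\]
The function $e^{u-u^2/2}$ is unimodal, with integral $\sqrt{2\pi e}$ and maximum $\sqrt e$. So $\varphi_k(P)\le m(\sqrt{2\pi en}+\sqrt e)\le6\sqrt n\,m$. Moreover, $\log(1+s)\ge s/(1+s)$ and~\eqref{G1} give $\E\log(1+\zeta^\top P\zeta)\ge m/(1+3m)\ge m/7$. This proves~\eqref{eq:drift} in the second case too.

Apply~\eqref{eq:drift} to each nonzero term of the sum in~\eqref{eq:lazyup}. The terms $\Delta$ telescope, and their total is at most $\varphi_{T-1}(P_0)\le J$. With~\eqref{eq:low},
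\[
\Rl(T)\le q\big((1+7\sqrt n)J+42\sqrt n\,L\big)\le50\sqrt n\,R(T).
\]

\subsection{Bounds that are uniform in the horizon}

Define
\[
\Gamma=y_0^\top\Psi_n(P_0)y_0+\varphi_n(P_0)+\sum_{t\ge1}\E\big[\varphi_n(\bar P_t)-\log(1+\xi_t^\top\bar P_t\xi_t)\big].
\]
Let $\bar m_t=\tr\bar P_t\le\tr P_0$. Since $s-s^2/2\le\log(1+s)\le s$, the $t$-th term of the series lies between $0$ and $\E[\sum_{j=2}^n\bar m_t^j+\frac32\bar m_t^2]$. For $t>n$, the diagonal entries of $(\sum_{i<t}\xi_i\xi_i^\top)^{-1}$ are reciprocals of $\chi^2$ variables with $t-n$ degrees of freedom. Hence $\E\bar m_t^2=O(t^{-2})$ and $\Gamma<\infty$.

By~\eqref{eq:lazyup}, $\Rl(T)\le q(L+\Gamma)$. With~\eqref{eq:low} this gives $\Rl(T)\le R(T)+q\Gamma$, which completes Case~2.iii.

If $R(T)\le\Rl(T)$, the same two bounds give $\sum_{t=1}^{T-1}\E f(s_t)\le\Gamma$. On $\{\tau\ge t\}\in\F_{t-1}$ we have $\E[s_t\mid\F_{t-1}]\ge\tr P_t\ge1/v^*$. By Jensen's inequality, $\E f(s_t)\ge f(1/v^*)\,\mathbb P(\tau\ge t)$. Therefore $\E[\min(\tau,T)]\le1+\Gamma/f(1/v^*)$, which is Case~2.ii. \qed

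\section{Proof of Theorem~\ref{th:one}}\label{app:one}

With $Q=I$, $y_0=0$ and $T=k+1$, we have $P_1=P_0$ and $r_0=1$. Theorem~\ref{th:formula} becomes
\begin{equation}\label{eq:ex}
\frac{R(T)}n=\sum_{t=0}^k\E\varphi_{k-t}(P_t)+\sum_{t=0}^k\E\Big[\frac{|w_t|^2}n+w_t^\top\Psi_{k-t}(P_{t+1})w_t\Big].
\end{equation}
Fix $\delta\in(0,1/2)$ and put
\[
\theta=1+\delta^2,\qquad m=\frac\theta{1-\delta},\qquad k=\lfloor\delta n\rfloor,\qquad P_0=\frac1n\diag(3,m,\dots,m).
\]
Since $m<3$, we have $\lmin(V_0)=n/3$. Let $w_0=(\sqrt{xn/3},0,\dots,0)^\top$ and $w_t=0$ for $t\ge1$, where $x\ge0$ is fixed. Write $a=a_k(P_0)$. We compute the limit of $R(T)/(na)$ as $n\to\infty$.

\emph{Deterministic limits.} Fix $t\ge1$. All eigenvalues of $P_t$ are at most $3/n$, and all but at most $t$ of them equal $m/n$. Hence $\tr P_t\to m$. By~\eqref{A2},
\[
a_{j+1}/a_j=(1-j/n)\,m+O(t/n),\qquad0\le j\le k,
\]
both for $P_t$ and for $(P_t)_{-i}$, uniformly over sample paths. For large $n$ all these ratios exceed $(1+\theta)/2>1$, and they tend to $\theta$ when $k-j$ is fixed. It follows, using~\eqref{A3} for the third limit, that
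\[
a\to\infty,\qquad\frac{\varphi_{k-t}(P_t)}{a_k(P_t)}\to\frac{\theta^{1-t}}{\theta-1},\qquad
\frac{a_k((P_0)_{-1})}a\to\gamma:=\frac\theta{\theta+3\delta},\qquad
\frac{w_0^\top\Psi_k(P_1)w_0}a\to\frac{\gamma x}{\theta-1}.
\]
The second limit also holds for $t=0$. The term $|w_0|^2/n=x/3$ is negligible compared with $a$.

\emph{Limits in probability.} By~\eqref{A1} and~\eqref{A2},
\[
\frac{a_k(P_{t+1})}{a_k(P_t)}=\frac{1+y_t^\top\Omega_ty_t}{1+y_t^\top P_ty_t},
\]
where $\Omega_t$ is $\F_{t-1}$-measurable, $0\preceq\Omega_t\preceq P_t\preceq(3/n)I$ and $\tr\Omega_t=a_{k+1}(P_t)/a_k(P_t)\to\theta$. Given $\F_{t-1}$, both quadratic forms have variance $O(r_{t-1}^2/n)$. By induction on $t$, we get $r_t\to\rho_t$ and $a_k(P_{t+1})/a_k(P_t)\to\nu_t$ in probability, where
\[
\rho_1=1+m+x,\quad\nu_1=\frac{1+\theta+\gamma x}{1+m+x},\qquad
\rho_t=1+m\rho_{t-1},\quad\nu_t=\frac{1+\theta\rho_{t-1}}{1+m\rho_{t-1}}\quad(t\ge2).
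\]
The terms $\varphi_{k-t}(P_t)/a\le\varphi_{k-t}(P_0)/a$ are bounded by a fixed summable geometric sequence for large $n$. Dominated convergence in~\eqref{eq:ex} gives
\begin{equation}\label{eq:lim}
\frac{(\theta-1)R(T)}{na}\to\theta+1+\gamma x+\nu_1(x)K(x),\qquad K(x)=\sum_{t\ge2}\theta^{1-t}\prod_{i=2}^{t-1}\nu_i .
\end{equation}

\emph{Comparison of $x=1/4$ with $x=0$.} For $t\ge2$, the factor $\nu_t$ decreases with $x$ and exceeds $\theta/m$. Hence $K(1/4)\le K(0)$ and $K(0)\ge1/(m-1)$. As $\delta\to0$,
\[
m-1=\delta+O(\delta^2),\qquad1-\nu_1(x)=\delta\,\frac{1+3x}{2+x}+O(\delta^2).
\]
So $\nu_1(0)-\nu_1(1/4)=5\delta/18+O(\delta^2)$. For small $\delta$, the limit~\eqref{eq:lim} at $x=0$ exceeds the one at $x=1/4$ by at least
\[
\frac{\nu_1(0)-\nu_1(1/4)}{m-1}-\frac14=\frac1{36}+O(\delta)>0 .
\]
Fix such a $\delta$. Since $x=0$ is lazy exploration, the pulse is strictly better for all large $n$. \qed

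\section{Proof of Theorem~\ref{th:many}}\label{app:many}

\subsection{The prior}

Put
\[
N=2^\ell,\quad\theta=1+\frac1N,\quad k=\Big\lfloor\frac n{4N}\Big\rfloor,\quad T=k+1,\quad p_+=\frac{100\ell}k,\quad p_-=\frac\theta{n-2k}.
\]
The assumption on $n$ gives $k\ge100\ell^2N$, so $\ell p_+\le1/N$ and $p_+\le1/64$. Also $np_-\le1+2/N$ and $p_-\le p_+$. Let $P_0$ have $\ell$ eigenvalues equal to $p_+$ and $n-\ell$ equal to $p_-$. Write $a=a_k(P_0)$.

Under any policy, $\tr P_t\le1+3/N$. For $t\le k$ the matrix $V_t-V_0$ has rank at most $k-1$, so $P_t$ has at least $n-k+1$ eigenvalues not smaller than $p_-$. By~\eqref{A2}, both for $P_t$ and for $(P_t)_{-i}$,
\begin{equation}\label{eq:geom}
\theta\,a_j\le a_{j+1}\le(1+3/N)\,a_j,\qquad0\le j\le k,\quad t\le k .
\end{equation}
In particular $a_k(P_t)\ge1$.

\subsection{Lazy exploration}

Let $1\le t\le k$, condition on $\F_{t-1}$ and write $z=y_t=\sqrt{r_{t-1}}\,\zeta$ in an eigenbasis of $P_t$. The reciprocal of a $\chi^2$ variable with $n-k$ degrees of freedom has mean $1/(n-k-2)$. Therefore
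\[
\E\frac{z_i^2}{1+s_t}\le\E\frac{\zeta_i^2}{\sum_{l\ne i}p_l\zeta_l^2}\le\frac1{p_-(n-k-2)}\le1 .
\]
By~\eqref{A4} and~\eqref{eq:geom}, $\E[a_k(P_{t+1})\mid\F_{t-1}]\ge(1-2/N)\,a_k(P_t)$. So $\E a_k(P_t)\ge a/2$ for $1\le t\le N/4$.

For these $t$, the sum $\varphi_{k-t}(P_t)$ contains the $N/4$ terms $a_{k-d}(P_t)$ with $N/4<d\le N/2$. By~\eqref{eq:geom}, each of them is at least $e^{-3/2}a_k(P_t)$. From~\eqref{eq:ex},
\begin{equation}\label{eq:lazylow}
\frac{\Rl(T)}n\ge\frac{e^{-3/2}}{32}N^2a\ge\frac{N^2a}{150}.
\end{equation}

\subsection{Immediate exploration}

For $1\le t\le\ell$, the eigenspace of $P_0$ for $p_+$ contains a unit vector $\eta_t$ orthogonal to $y_1,\dots,y_{t-1}$. It can be chosen $\F_{t-1}$-measurably by Gram--Schmidt orthogonalization. It is an eigenvector of $P_t$ with eigenvalue $p_+$, and we give it the index $1$. The policy is
\[
w_{t-1}=5\sqrt{r_{t-1}/p_+}\;\eta_t\quad(1\le t\le\ell),\qquad w_t=0\quad(t\ge\ell).
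\]
By~\eqref{A3} and~\eqref{eq:geom}, for $1\le t\le\ell$,
\begin{equation}\label{eq:small}
a_k((P_t)_{-1})\le2a_{k-1}((P_t)_{-1})\le\frac{2a_k(P_t)}{kp_+}=\frac{a_k(P_t)}{50\ell}.
\end{equation}

\emph{Each pulse halves the mean of $a_k$.} Condition on $\F_{t-1}$, put $r=r_{t-1}$ and write
\[
1+s_t=X+Z,\qquad X=r(5+\sqrt{p_+}\,\zeta_1)^2,\qquad Z=1+r\sum_{i\ge2}p_i\zeta_i^2 .
\]
Then $\E Z\le3r$, and Chebyshev's inequality gives $\mathbb P(X<16r)\le p_+\le1/64$. By~\eqref{A1} and~\eqref{eq:small},
\[
\E\frac{a_k(P_{t+1})}{a_k(P_t)}\le\E\frac Z{X+Z}+\frac1{50\ell}\le\frac1{64}+\frac3{16}+\frac1{200}<\frac12 .
\]
After the pulses, $a_k(P_t)$ cannot increase. Hence $\E a_k(P_t)\le2^{-\min(t-1,\ell)}a$ for all $t\ge1$.

\emph{Exploitation cost.} By~\eqref{eq:geom}, $\varphi_{k-t}(P_t)\le(N+1)\theta^{-t}a_k(P_t)$. Since $\sum_{t\ge1}\theta^{-t}=N$,
\begin{equation}\label{eq:exploit}
\sum_{t=0}^k\E\varphi_{k-t}(P_t)\le(N+1)\,a\Big(1+\sum_{t\ge1}\theta^{-t}\big(2^{1-t}+N^{-1}\big)\Big)\le4(N+1)\,a .
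\end{equation}

\emph{Exploration cost.} Let $b_t=\E[r_t\,a_k(P_{t+1})]$, so that $b_0=a$. For $1\le t\le\ell$, equations~\eqref{A1}, \eqref{A2} and~\eqref{eq:small} give
\[
b_t=\E\big[a_k(P_t)+r_{t-1}a_{k+1}(P_t)+25r_{t-1}a_k((P_t)_{-1})\big]
\le2^{1-t}a+\Big(1+\frac3N+\frac1{2\ell}\Big)b_{t-1}.
\]
Since $\ell\ge4$, the $\ell$-th power of the factor in parentheses is at most $e^{3/4+1/2}<4$. So $b_t\le12a$ for $t\le\ell$. By~\eqref{eq:geom} and~\eqref{eq:small},
\[
w_{t-1}^\top\Psi_{k-t+1}(P_t)w_{t-1}=25r_{t-1}\sum_{j=0}^{k-t}a_j((P_t)_{-1})\le25Nr_{t-1}\,a_k((P_t)_{-1})\le\frac N{2\ell}\,r_{t-1}a_k(P_t).
\]
Using $n\ge k$ and $a_k(P_t)\ge1$, we also have
\[
\frac{|w_{t-1}|^2}n\le\frac{25r_{t-1}}{kp_+}\le\frac1{4\ell}\,r_{t-1}a_k(P_t).
\]
The $\ell$ pulses therefore contribute at most $(6N+3)a$ to~\eqref{eq:ex}.

Adding~\eqref{eq:exploit} gives $R(T)/n\le(10N+7)a\le11Na$. Comparison with~\eqref{eq:lazylow} yields $\Rl(T)\ge(N/1650)\,R(T)$. \qed

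\end{document}
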